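\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\sA}{\mathcal{A}}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\hC}{\hat{C}}
\newcommand{\hW}{\hat{W}}
\newcommand{\hl}{\hat{\lambda}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{COMPUTING ACTIVE SUBSPACES OF ANALYTIC MODELS WITH SUBPOLYNOMIAL OVERSAMPLING}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Active subspaces are computed from a few samples of a simulation's gradient. However, guarantees that use only a bound $L$ on the gradient require at least of order $\kappa=L^2/\lambda_k$ samples to resolve the $k$th eigenvalue $\lambda_k$. We show that analyticity reduces this requirement to $D\kappa^{o(1)}$, where $D\le k+1+\sum_{j>k}\lambda_j/\lambda_k$ and $L$ now bounds the gradient's analytic extension. The gradient must depend analytically on a field $\sum_j x_j\phi_j$, as it does for parameterized elliptic PDEs, and the constants do not depend on the number of inputs. For uniform inputs and a series that converges uniformly over the inputs, ordinary Monte Carlo achieves the bound. For Gaussian inputs and any almost surely convergent series, a mixture of shifted Gaussians chosen without evaluating the model achieves it, whereas ordinary Monte Carlo can need $\kappa^{1-o(1)}$ samples. For uniform inputs with $\|\phi_j\|\le j^{-\alpha}$, $\alpha>1$, the worst-case oversampling factor that keeps Monte Carlo from underestimating eigenvalues is $\kappa^{(1+o(1))/((\alpha-1)\log\log\kappa)}$. With inexact gradients, no adaptive method can improve this factor by more than a constant in the exponent.
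\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{ACTIVE SUBSPACES OF ANALYTIC MODELS}{ACTIVE SUBSPACES OF ANALYTIC MODELS}

\section{Introduction}
\label{sec:intro}

An expensive simulation with $m$ inputs can be explored thoroughly only if most directions in its input space can be ignored. Active subspaces~\cite{CDW} rank the directions with the eigenpairs of $C$, the mean outer product of the output's gradient. In practice $C$ is replaced by an average over $N$ random inputs, and each input costs one run of the simulation and its adjoint. The feasibility of the method therefore depends on how large $N$ must be.

Constantine and Gleich~\cite{CG} give two answers. They prove that $N$ of order $L^2\lambda_1\lambda_k^{-2}\log m$ yields relative accuracy in the $k$th eigenvalue $\lambda_k$, where $L$ bounds the gradient. They recommend $N$ of order $k\log m$, and their experiments support the recommendation. The two answers are furthest apart when the eigenvalues decay quickly, which is when dimension reduction is most useful. Better concentration inequalities bring the first answer down to about $\kappa=L^2/\lambda_k$. A bound on the gradient cannot give more, because an eigenvalue of size $\lambda_k$ can come from a region of probability $1/\kappa$ that the samples never visit.

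Many simulations have another property: they are analytic functions of a coefficient field $\sum_j x_j\phi_j$, where the $x_j$ are the inputs. We show that this property removes every power of $\kappa$. For each $\theta>0$, it is enough to take $c_\theta\kappa^\theta D$ samples, where $D\le k+1+\sum_{j>k}\lambda_j/\lambda_k$ and $c_\theta$ does not depend on $m$. Here $L$ is the constant in the analyticity assumption. For example, if $\lambda_j/L^2$ is comparable to $j^{-b}$ with $b>1$, the requirement falls from $k^{2b}\log m$ in~\cite{CG} to $k^{1+o(1)}$, however large $b$ is. With uniform inputs and a series that converges uniformly over the inputs, this holds for ordinary Monte Carlo. With Gaussian inputs, it holds for every almost surely convergent series, provided that the samples come from a wider density. We construct this density without evaluating the model.

Section~\ref{sec:asm} defines the class of models. Section~\ref{sec:comp} derives the sample bound from a moment inequality, along with its consequences for eigenvalues, subspaces, and approximate gradients. Section~\ref{sec:density} constructs the sampling density and proves the moment inequality. Section~\ref{sec:examples} determines the factor $\kappa^{o(1)}$, including the constant in its exponent, for uniform inputs whose influence decays algebraically. It also shows that ordinary Monte Carlo can fail for Gaussian inputs, and it verifies the assumptions for the PDE model in~\cite{CG}.

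\paragraph{Notation}
The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the induced norm of a matrix, and $\preceq$ is the semidefinite order. Hats mark sample estimates. For a vector-valued function $u$ and $p>0$, we write $\|u\|_{L^p(\mu)}=(\int\|u\|^p\,d\mu)^{1/p}$, shortened to $\|u\|_p$ when $\mu$ is the input distribution. The $\ell$th derivative in the direction $h$ is $\partial_h^\ell$. The letter $c$ denotes positive constants that may change from line to line and never depend on $m$ or on the model.

\section{Active subspaces of analytic models}
\label{sec:asm}

Let $f:\sX\to\R$ be the quantity of interest, and let $\rho$ be the probability density of the inputs on $\sX\subseteq\R^m$. Define
\begin{equation}
C=\int(\nabla f)(\nabla f)^T\rho\,dx=W\Lambda W^T,\qquad \lambda_1\ge\dots\ge\lambda_m\ge0 .
\end{equation}
Split $W=[W_1\;W_2]$ and $\Lambda=\operatorname{diag}(\Lambda_1,\Lambda_2)$ after a chosen number of columns. The range of $W_1$ is the active subspace. The eigenvalue tail and the \emph{effective dimension} at level $\tau>0$ are
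\begin{equation}
\label{eq:D}
T_k=\sum_{j>k}\lambda_j,\qquad
D(\tau)=1+\sum_{j=1}^m\frac{\lambda_j}{\lambda_j+\tau}\;\le\;k+1+\frac{T_k}{\tau}.
\end{equation}

Fix a sequence $\phi_1,\phi_2,\dots$, not all zero, in a real Banach space $F$. We measure a vector $h\in\R^m$ by the field it generates,
\[
\|h\|_*=\Big\|\sum_{j\le m}h_j\phi_j\Big\|_F .
\]
We consider two kinds of inputs.
\begin{itemize}
\item[(U)] The density $\rho$ is uniform on $\sX=[-1,1]^m$, and
\[
\chi_J:=\sup_{n>J}\;\sup_{|x_j|\le1}\Big\|\sum_{J<j\le n}x_j\phi_j\Big\|_F\longrightarrow0\quad\text{as }J\to\infty .
\]
\item[(G)] The density $\rho$ is standard Gaussian on $\sX=\R^m$, and the series $X=\sum_{j\ge1}x_j\phi_j$ with independent standard Gaussian coefficients converges almost surely in $F$.
\end{itemize}
Neither condition asks for a rate of convergence. Fix a growth constant $a\ge0$, with $a=0$ in case (U).

\begin{definition}
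For $L>0$, a smooth map $u:\sX\to\R^n$ belongs to $\sA(L)$ if
\begin{equation}
\label{eq:analytic}
\|\partial_h^\ell u(x)\|\le L\,e^{a\|x\|_*}\,\ell!\,\|h\|_*^\ell
\qquad\text{for all }x\in\sX,\ h\in\R^m,\ \ell\ge0 .
\end{equation}
\end{definition}

Our assumption on the model is $\nabla f\in\sA(L)$. By Cauchy's estimates, it holds when the gradient extends holomorphically, with bound $Le^{a\|x\|_*}$, to complex perturbations of the field of size one. Any other radius can be absorbed into the $\phi_j$. Such extensions are the usual starting point for the analysis of parameterized PDEs~\cite{CD}; see Section~\ref{sec:pde}. Note that if $u\in\sA(L)$ and $M$ is a matrix, then $Mu\in\sA(\|M\|L)$.

In case (G) we use three standard properties of Gaussian vectors in a Banach space~\cite{Bogachev}. Let $B_r=\{z\in\R^m:\|z\|_*\le r\}$. For all $m$, all $r,b>0$, and all $h\in\R^m$,
\begin{equation}
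\label{eq:gauss}
\begin{gathered}
\rho(B_r)\ge\beta(r):=\PP\{\|X\|_F\le r\}>0,\\
\int e^{b\|x\|_*}\rho\,dx\le\E\,e^{b\|X\|_F}<\infty,\qquad
\|h\|_*\le c_*\|h\| ,
\end{gathered}
\end{equation}
where $c_*=\sqrt{\pi/2}\;\E\|X\|_F$. The first is Anderson's inequality together with the positivity of small ball probabilities. The other two follow from Jensen's inequality and Fernique's theorem.

\subsection{Related literature}
Holodnak, Ipsen, and Smith~\cite{HIS} and Lam, Zahm, Marzouk, and Willcox~\cite{LZMW} replace the ambient dimension in the bounds of~\cite{CG} by an intrinsic dimension; see also the survey~\cite{Tropp26}. These results measure the error against $\|C\|$, so resolving $\lambda_k$ still costs a power of $\lambda_1/\lambda_k$. Measuring the error against $C+\tau I$ is common in kernel methods. For vectors bounded by $L$, it requires about $L^2/\tau$ samples~\cite{RCR}. Sampling by ridge leverage scores needs only about $D(\tau)$ samples, up to logarithms~\cite{Bach,CMM}, but the scores depend on the gradients that one is trying not to compute. Ordinary samples also give relative error bounds when the higher moments of the gradient's components are comparable to their second moments~\cite{JW,KL,MW}. Our results do not assume such a comparison. We prove an approximate one, and Theorem~\ref{thm:sharp} shows that some loss is unavoidable on $\sA(L)$.

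For holomorphic maps, Adcock and Brugiapaglia~\cite{AB} show that Monte Carlo samples attain, up to logarithms, the polynomial approximation rate of the whole function class. The eigenvalues of a particular model can decay much faster than that rate, and they are our benchmark. General bounds for empirical principal components of PDE solutions contain an additive sampling error of order $N^{-1/2}$~\cite{BHKS,Lanthaler}.

The closest work is by Cohen, Dahmen, DeVore, and Nichols~\cite{CDDN} on greedy reduced bases with random training sets. We use their observation that projection residuals inherit polynomial approximability from the model, so that inequalities for polynomials apply to them. They work with bounded inputs and the uniform norm, and they lose a power of the accuracy that is set by the polynomial approximation rate. We work with finite moments and local polynomials of low degree. This makes the power arbitrarily small, requires no approximation rate, and extends to Gaussian fields. Other borrowed tools are credited where they appear.

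\section{Computing active subspaces}
\label{sec:comp}

We study the Monte Carlo method of~\cite{CG} with a sampling density $q$ and weight $w=\rho/q$.
\begin{enumerate}
\item Draw $x^{(1)},\dots,x^{(N)}$ independently from $q$.
\item Evaluate the gradients and form
\begin{equation}
\label{eq:hC}
\hC=\frac1N\sum_{i=1}^N w(x^{(i)})\,\nabla f(x^{(i)})\,\nabla f(x^{(i)})^T .
\end{equation}
\item Compute the eigendecomposition $\hC=\hW\hat\Lambda\hW^T$.
\end{enumerate}
In case (U) we take $q=\rho$, so that $w=1$. In case (G) we take the random Gaussian mixture of Section~\ref{sec:gauss}. It has three parameters $(p,\vartheta,K)$, does not depend on $f$, and satisfies $w\le2$.

\begin{theorem}
\label{thm:main}
Assume {\rm(U)} or {\rm(G)}, and fix $\theta\in(0,1]$. There is a constant $c$, depending only on $\theta$, $a$, and the sequence $(\phi_j)$, with the following property. Let $\kappa\ge1$ and $\eps,\delta\in(0,1)$. In case {\rm(G)}, use the parameters $(p,\vartheta,K)=(4+24/\theta,\,\theta/8,\,3\kappa/\delta)$. If $\nabla f\in\sA(L)$, $\tau\ge L^2/\kappa$, and
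\begin{equation}
\label{eq:N}
N\;\ge\;c\,\Big(\frac{\kappa}{\delta}\Big)^{\theta}\,\frac{D(\tau)}{\eps^2},
\end{equation}
then with probability at least $1-\delta$,
\begin{equation}
\label{eq:loewner}
-\eps\,(C+\tau I)\;\preceq\;\hC-C\;\preceq\;\eps\,(C+\tau I).
\end{equation}
\end{theorem}

The proof rests on the following moment inequality, which we prove in Section~\ref{sec:density}. An analytic function with bound $K$ may have a mean square far below $K^2$. Even so, its weighted higher moments exceed $1+\|u\|_2$ by at most an arbitrarily small power of $K$.

\begin{proposition}
\label{prop:moment}
Assume {\rm(U)} or {\rm(G)}. Let $p\ge2$, $\vartheta\in(0,1]$, and $K\ge2$. Then every $u\in\sA(K)$ satisfies
\begin{equation}
\label{eq:moment}
\Big(\int\|\sqrt w\,u\|^p\,q\,dx\Big)^{1/p}\le c\,K^{\vartheta}\,(1+\|u\|_2),
\end{equation}
where $c$ depends only on $p$, $\vartheta$, $a$, and $(\phi_j)$. In case {\rm(G)}, this holds simultaneously for all such $u$ with probability at least $1-1/K$ over the construction of $q$.
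\end{proposition}

We also need the intrinsic dimension form of the matrix Bernstein inequality, which is due to Minsker~\cite{Minsker}. The following is \cite[Theorem 7.7.1]{Tropp15} applied to both ends of the spectrum.

\begin{theorem}[Matrix Bernstein]
\label{thm:bernstein}
Let $X_i$ be independent symmetric random matrices with $\E X_i=0$, $\|X_i\|\le B$, and $\sum_i\E X_i^2\preceq V$. For $t\ge\|V\|^{1/2}+B/3$,
\[
\PP\Big\{\Big\|\sum_iX_i\Big\|\ge t\Big\}\le8\,\frac{\tr V}{\|V\|}\exp\Big(\frac{-t^2/2}{\|V\|+Bt/3}\Big).
\]
\end{theorem}

To apply these results, write $D=D(\tau)$ and set
\begin{equation}
\label{eq:y}
u=(C+\tau I)^{-1/2}\,\nabla f,\qquad y=\sqrt{w(x)}\,u(x),\quad x\sim q .
\end{equation}
Then $u\in\sA(\sqrt\kappa)$. The matrix $S=\E\,yy^T=(C+\tau I)^{-1/2}C(C+\tau I)^{-1/2}$ satisfies $S\preceq I$ and $\tr S=\|u\|_2^2=D-1$. If $\hat S$ is the average of $N$ independent copies of $yy^T$, then \eqref{eq:loewner} is equivalent to $\|\hat S-S\|\le\eps$. For a truncation level $R\ge1$, split $yy^T=Y+Z$, where
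\[
Y=yy^T\,\one\{\|y\|^2\le R\},\qquad Z=yy^T\,\one\{\|y\|^2>R\},
\]
and let $\hat Y$ and $\hat Z$ be the corresponding sample averages.

\begin{lemma}
\label{lem:trunc}
Let $\eps,\delta\in(0,1)$. If $N\ge12R\,\eps^{-2}\log(8D/\delta)$, then $\|\hat Y-\E Y\|\le\eps/2$ with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
Let $S'$ be $S$ with its largest eigenvalue raised to one, so that $\|S'\|=1$ and $\tr S'\le D$. The matrices $X_i=(Y_i-\E Y)/N$ satisfy $\|X_i\|\le R/N$ and $\sum_i\E X_i^2\preceq(R/N)S'$. Since $R/N\le\eps^2/24$, Theorem~\ref{thm:bernstein} applies with $t=\eps/2$. It bounds the failure probability by $8D\exp(-3N\eps^2/(32R))\le\delta$.
\end{proof}

\begin{proof} \emph{(Theorem~\ref{thm:main}.)}
In both cases let $p=4+24/\theta$, $\vartheta=\theta/8$, and $K=3\kappa/\delta$. Condition on a density $q$ for which \eqref{eq:moment} holds. Since $u\in\sA(K)$,
\[
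(\E\|y\|^p)^{2/p}\le G:=cK^{\theta/4}D,
\]
and we may assume $G\ge1$. By \eqref{eq:analytic} and \eqref{eq:gauss}, $D\le1+\tr(C)/\tau\le c\kappa$, so $GK\le cK^3$. Choose
\[
R=G\,(GK)^{2/(p-4)}=G\,(GK)^{\theta/12}\le cK^{\theta/2}D .
\]
Since $\log(8DK)\le cK^{\theta/2}$, a large enough constant in \eqref{eq:N} ensures $N\ge12R\eps^{-2}\log(8DK)$. By Lemma~\ref{lem:trunc}, $\|\hat Y-\E Y\|\le\eps/2$ except with probability $1/K$.

For the remaining part, bound the operator norm by the Frobenius norm:
\[
\E\|\hat Z-\E Z\|^2\le\frac{\E\big[\|y\|^4\one\{\|y\|^2>R\}\big]}{N}
\le\frac{G^{p/2}R^{2-p/2}}{N}=\frac{G}{KN}.
\]
Since $N\ge4G/\eps^2$, Markov's inequality gives $\|\hat Z-\E Z\|\le\eps/2$ except with probability $1/K$. Including the construction of $q$, the total failure probability is at most $3/K\le\delta$.
\end{proof}

The next two corollaries translate \eqref{eq:loewner} into statements about eigenpairs. The deterministic steps follow relative perturbation theory~\cite{Li} and the analysis of projection costs in~\cite{CMM}. Recall that the distance between the ranges of $W_1$ and $\hW_1$ is $\|\hW_2^TW_1\|$.

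\begin{corollary}
\label{cor:eig}
Suppose $\lambda_k>0$ and the hypotheses of Theorem~\ref{thm:main} hold with $\tau=\lambda_k$. With probability at least $1-\delta$,
\[
|\hl_j-\lambda_j|\le2\eps\lambda_j,\qquad j=1,\dots,k .
\]
On the same event, for each $n<k$ such that $\eps\le\min\{1/2,\,(\lambda_n-\lambda_{n+1})/(4\lambda_{n+1})\}$, the $n$-dimensional subspaces satisfy
\[
\|\hW_2^TW_1\|\le7\eps\,\frac{\sqrt{\lambda_n\lambda_{n+1}}}{\lambda_n-\lambda_{n+1}} .
\]
\end{corollary}

\begin{proof}
Let $A=C+\tau I$. By \eqref{eq:loewner}, $(1-\eps)A\preceq\hC+\tau I\preceq(1+\eps)A$. Monotonicity of eigenvalues gives $|\hl_j-\lambda_j|\le\eps(\lambda_j+\tau)$, which proves the first claim.

Write $\hC-C=A^{1/2}\Delta A^{1/2}$ with $\|\Delta\|\le\eps$, and let $M=\hW_2^TW_1$. Since $\hW_2^T(\hC-C)W_1=(\hat\Lambda_2+\tau I)M-M(\Lambda_1+\tau I)$,
\[
M=(\hat\Lambda_2+\tau I)\,M\,(\Lambda_1+\tau I)^{-1}-\hW_2^TA^{1/2}\,\Delta\,W_1(\Lambda_1+\tau I)^{-1/2}.
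\]
Put $a_1=\lambda_n+\tau\le2\lambda_n$ and $a_2=\lambda_{n+1}+\tau\le2\lambda_{n+1}$. We have $\|\hat\Lambda_2+\tau I\|\le(1+\eps)a_2$ and $\|\hW_2^TA^{1/2}\|^2\le(1+\eps)a_2/(1-\eps)\le3a_2$. Therefore
\[
\big(a_1-(1+\eps)a_2\big)\,\|M\|\le\eps\sqrt{3a_1a_2}.
\]
The condition on $\eps$ makes the factor on the left at least $(\lambda_n-\lambda_{n+1})/2$, and $4\sqrt3<7$.
\end{proof}

When the goal is to approximate $f$, the relevant quantity is the mean squared gradient along the discarded directions, $\tr(\hW_2^TC\hW_2)$. For a $k$-dimensional subspace its smallest possible value is $T_k$. The next result needs no spectral gap and no assumption on the decay of the eigenvalues.

\begin{corollary}
\label{cor:resid}
Assume {\rm(U)} or {\rm(G)} and $\nabla f\in\sA(L)$. Fix $b>0$ and $\theta\in(0,1]$, and let $1\le k<m$ and $\eps,\delta\in(0,1)$. Use the density of Theorem~\ref{thm:main} with $\kappa=k^{b+1}$ and exponent $\theta/(b+1)$. If $N\ge c\,k^{1+\theta}\delta^{-\theta}\eps^{-2}$, where $c$ depends only on $b$, $\theta$, $a$, and $(\phi_j)$, then with probability at least $1-\delta$ the estimated $k$-dimensional subspace satisfies
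\begin{equation}
\label{eq:resid}
\tr(\hW_2^TC\hW_2)\le(1+\eps)\,T_k+\eps L^2k^{-b}.
\end{equation}
\end{corollary}

\begin{proof}
Take $\tau=(T_k+L^2k^{-b})/k$. Then $\tau\ge L^2/\kappa$, and $D(\tau)\le2k+1$ by \eqref{eq:D}. Hence \eqref{eq:loewner} holds with $\eps'=\eps/8$ in place of $\eps$, with the stated probability.

Let $\Pi$ and $\hat\Pi$ be the projectors onto the true and estimated subspaces, and let $\Pi_+$ project onto their sum. Both $\Pi_+-\Pi$ and $\Pi_+-\hat\Pi$ are projectors of rank at most $k$. Denote the left side of \eqref{eq:resid} by $T$. Since $\tr((\Pi-\hat\Pi)\hC)\le0$,
\begin{align*}
T-T_k&=\tr\big((\Pi-\hat\Pi)C\big)\\
&\le\tr\big((\Pi_+-\hat\Pi)(C-\hC)\big)+\tr\big((\Pi_+-\Pi)(\hC-C)\big)\\
&\le\eps'(T+k\tau)+\eps'(T_k+k\tau).
\end{align*}
Thus $T\le T_k+4\eps'(T_k+k\tau)$, which implies \eqref{eq:resid}.
\end{proof}

In case (G), the Gaussian Poincar\'e inequality in the discarded variables shows that the right side of \eqref{eq:resid} also bounds the mean squared difference between $f$ and its conditional expectation given $\hW_1^Tx$, as in~\cite{CDW}.

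\subsection{Approximate gradients}
\label{sec:approx}
Suppose the simulation returns an approximation $g(x)$ of $\nabla f(x)$, and let $\hat G$ be the matrix \eqref{eq:hC} formed with $g$. The error in $g$ only needs to be small compared to the square root of the smallest eigenvalue of interest.

\begin{lemma}
\label{lem:approx}
If \eqref{eq:loewner} holds and $\|g-\nabla f\|\le\eps\sqrt\tau$ on $\sX$, then $\hat G$ satisfies \eqref{eq:loewner} with $7\eps$ in place of $\eps$.
\end{lemma}

\begin{proof}
Scale $v$ so that $v^T(C+\tau I)v=1$. Then $\tau\|v\|^2\le1$ and $v^T\hC v\le2$. Since $w\le2$, the triangle inequality gives $|(v^T\hat Gv)^{1/2}-(v^T\hC v)^{1/2}|\le\sqrt2\,\eps$. Hence $|v^T(\hat G-\hC)v|\le4\eps+2\eps^2\le6\eps$.
\end{proof}

\section{Choosing the sampling density}
\label{sec:density}

We now prove Proposition~\ref{prop:moment}. On a set where the field varies by at most $r$, a function in $\sA(K)$ is within one of a polynomial of degree about $\log K/\log(1/r)$. The moments of a polynomial are comparable up to a factor that is exponential in its degree and independent of $m$. For a small fixed $r$, this factor is a small power of $K$. The density $q$ must then give enough probability to each such set.

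\subsection{Uniform inputs}
Janson~\cite{Janson} proved that multiplying each spherical harmonic of degree $n$ on the two-sphere by $(p-1)^{-n/2}$ defines a contraction from $L^2$ to $L^p$ for $p\ge2$. Beckner~\cite{Beckner} proved this for spheres of all dimensions. A coordinate of a uniform point on the two-sphere is uniform on $[-1,1]$, so the same statement holds for Legendre polynomials. Such contractions tensorize. Consequently, if $\mu$ is the uniform distribution on a box and $U$ is a polynomial of total degree at most $d$, then
\begin{equation}
\label{eq:hyper}
\|U\|_{L^p(\mu)}\le(p-1)^{d/2}\,\|U\|_{L^2(\mu)} .
\end{equation}
This extends to vector-valued $U$ by the triangle inequality in $L^{p/2}$ applied to $\sum_iU_i^2$.

\begin{lemma}
\label{lem:cube}
Assume {\rm(U)}. Let $r\in(0,1)$, choose $J$ with $\chi_J\le r/2$, and set $P=\lceil2\chi_0/r\rceil^J$. If $u\in\sA(M)$ and the integer $d\ge0$ satisfies $Mr^{d+1}\le1$, then for $p\ge2$,
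\[
\|u\|_p\le2\sqrt P\,(p-1)^{d/2}\,(1+\|u\|_2).
\]
\end{lemma}

\begin{proof}
Divide the range of each of the first $\min(J,m)$ inputs into $n=\lceil2\chi_0/r\rceil$ equal intervals. This partitions $\sX$ into boxes of probability at least $1/P$. Each point of a box is within $\chi_0/n+\chi_J\le r$ of its center in $\|\cdot\|_*$. By \eqref{eq:analytic}, the degree $d$ Taylor polynomial $U$ of $u$ at the center satisfies $\|u-U\|\le Mr^{d+1}\le1$ on the box. If $\mu$ is the uniform distribution on the box, then \eqref{eq:hyper} gives
\[
\|u\|_{L^p(\mu)}\le1+(p-1)^{d/2}\big(1+\|u\|_{L^2(\mu)}\big)\le2\sqrt P\,(p-1)^{d/2}(1+\|u\|_2).
\]
Average the $p$th powers over the boxes.
\end{proof}

\begin{proof} \emph{(Proposition~\ref{prop:moment}, case {\rm(U)}.)}
Choose $r\in(0,1)$ with $\log(p-1)\le2\vartheta\log(1/r)$, and let $d=\lfloor\log K/\log(1/r)\rfloor$. Then $Kr^{d+1}\le1$ and $(p-1)^{d/2}\le K^\vartheta$. Apply Lemma~\ref{lem:cube}, noting that $P$ does not depend on $K$ or $m$.
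\end{proof}

\subsection{A step-by-step procedure for Gaussian inputs}
\label{sec:gauss}
A Gaussian field is unbounded, and the sets that must be visited can have probability as small as a power of $1/K$. We reach them as follows.
\begin{enumerate}
\item Draw $\xi_1,\dots,\xi_P$ independently from $\rho$, and multiply them by a factor $\sigma>1$.
\item For each $i$, find the point $h_i$ of smallest Euclidean norm in the closed convex set
\[
\Omega_i=\{x:\|x-\sigma\xi_i\|_*\le r/2\}.
\]
\item Use the density and weight
\begin{equation}
\label{eq:q}
q(x)=\frac{\rho(x)}2+\frac1{2P}\sum_{i=1}^P\rho(x-h_i),\qquad
\frac1{w(x)}=\frac12+\frac1{2P}\sum_{i=1}^Pe^{h_i^Tx-\|h_i\|^2/2}.
\end{equation}
\end{enumerate}
No step runs the simulation. Mixtures centered at the most likely points of convex sets are familiar from rare event simulation~\cite{SB}, and the first term of $q$ is the usual defensive component~\cite{OZ}. Here one mixture must serve all of $\sA(K)$.

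In place of \eqref{eq:hyper} we use a theorem of Carbery and Wright~\cite[Theorem 7]{CW}. There is an absolute constant $c_0\ge1$ such that every log-concave probability measure $\mu$ and every real polynomial $U$ of degree at most $d$ satisfy $\|U\|_{L^p(\mu)}\le(c_0p/s)^d\|U\|_{L^s(\mu)}$ for $0<s\le p<\infty$. For vector-valued $U$, apply this to $\zeta^TU(x)$, where $\zeta$ is an independent standard Gaussian vector. The result is
\begin{equation}
\label{eq:CW}
\|U\|_{L^p(\mu)}\le(c_0p/s)^{d+1}\,\|U\|_{L^s(\mu)} .
\end{equation}

Given $(p,\vartheta,K)$, we choose
\begin{equation}
\label{eq:params}
\begin{gathered}
s=\frac{\vartheta}{9p},\qquad r=\Big(\frac{c_0p}{s}\Big)^{-6/\vartheta},\qquad \sigma^2=\frac{18p}{\vartheta},\qquad \eta=\frac{K^{-2p-1}}2,\\
t^2=4\log\frac1{\eta\,\beta(r/4)},\qquad
P=\bigg\lceil\frac{e^{t^2/(2\sigma^2)}\log(1/\eta)}{\beta(r/(4\sigma))}\bigg\rceil .
\end{gathered}
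\end{equation}
The numbers $s$, $r$, and $\sigma$ do not depend on $K$. Therefore $t^2\le12p\log K+c$, and
\begin{equation}
\label{eq:sizes}
e^{st^2/4}\le cK^{\vartheta/3},\qquad P\le cK^{\vartheta/3}\log K\le cK^{2\vartheta/3}.
\end{equation}

Let $\Omega$ be the union of those $\Omega_i$ for which $\|h_i\|\le t$. The next lemma shows that $\Omega$ contains nearly all of the input distribution. Its proof adapts the Gaussian shift argument for the dual Sudakov inequality~\cite[Section 3.3]{LT}.

\begin{lemma}
\label{lem:cover}
With probability at least $1-1/K$, we have $\rho(\R^m\setminus\Omega)\le K^{-2p}$.
\end{lemma}

\begin{proof}
For a closed set $B$, Gaussian concentration in the form given by Maurey~\cite{Maurey} states that $\int\exp(\operatorname{dist}(x,B)^2/4)\,\rho\,dx\le1/\rho(B)$, where the distance is Euclidean. Take $B=B_{r/4}$. By Markov's inequality and the choice of $t$, every $x$ outside a set of probability at most $\eta$ can be written as $x=h+z$ with $\|h\|\le t$ and $\|z\|_*\le r/4$.

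Fix such an $x$. If $\|\sigma\xi_i-h\|_*\le r/4$, then $\Omega_i$ contains both $x$ and $h$. In that case $\|h_i\|\le t$, and so $x\in\Omega$. For a symmetric set $B$, Jensen's inequality gives $\rho(v+B)\ge e^{-\|v\|^2/2}\rho(B)$. Hence
\[
\PP\{\|\sigma\xi_i-h\|_*\le r/4\}=\rho\big(h/\sigma+B_{r/(4\sigma)}\big)\ge e^{-t^2/(2\sigma^2)}\,\beta(r/(4\sigma)).
\]
By the choice of $P$, the probability that $x\notin\Omega$ is at most $\eta$. Integrating over $x$ gives $\E\,\rho(\R^m\setminus\Omega)\le2\eta=K^{-2p-1}$. Now apply Markov's inequality.
\end{proof}

\begin{lemma}
\label{lem:cell}
Let $u\in\sA(K)$ and $\|h\|\le t$. Put $v(z)=u(h+z)$, and let $\mu$ be $\rho$ conditioned on $B_r$. Then
\[
e^{-\|h\|^2/4}\,\|v\|_{L^p(\mu)}\le c\,K^{2\vartheta/3}\,(1+\|u\|_2).
\]
\end{lemma}

\begin{proof}
We first bound a low moment of $v$. Since $\rho(h+z)=e^{-\|h\|^2/2-h^Tz}\rho(z)$,
\[
\int\|v\|^2e^{-h^Tz}\rho\,dz=e^{\|h\|^2/2}\,\|u\|_2^2 .
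\]
H\"older's inequality with exponents $2/s$ and $2/(2-s)$ gives
\begin{align*}
\int\|v\|^s\rho\,dz
&\le\Big(\int\|v\|^2e^{-h^Tz}\rho\,dz\Big)^{s/2}\Big(\int e^{s\,h^Tz/(2-s)}\rho\,dz\Big)^{(2-s)/2}\\
&=\big(e^{\|h\|^2/4}\|u\|_2\big)^s\,\exp\Big(\frac{s^2\|h\|^2}{4(2-s)}\Big).
\end{align*}
Using $s\le1$, $\rho(B_r)\ge\beta(r)$, and \eqref{eq:sizes}, we obtain
\begin{equation}
\label{eq:low}
e^{-\|h\|^2/4}\,\|v\|_{L^s(\mu)}\le\beta(r)^{-1/s}e^{st^2/4}\|u\|_2\le cK^{\vartheta/3}\|u\|_2 .
\end{equation}

Next we pass from the $s$th moment to the $p$th. For $z\in B_r$, we have $\|h+z\|_*\le c_*t+1$. Let $U$ be the Taylor polynomial of $v$ at zero of degree
\[
d=\Big\lfloor\frac{\log K+a(c_*t+1)}{\log(1/r)}\Big\rfloor .
\]
By \eqref{eq:analytic}, $\|v-U\|\le Ke^{a(c_*t+1)}r^{d+1}\le1$ on $B_r$. Since $t^2\le12p\log K+c$, we have $a(c_*t+1)\le\log K+c$. The choice of $r$ then gives $(c_0p/s)^{d+1}\le cK^{\vartheta/3}$. The measure $\mu$ is log-concave because $B_r$ is convex. Moreover $\|U\|^s\le\|v\|^s+1$ on $B_r$, so \eqref{eq:CW} implies
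\[
\|v\|_{L^p(\mu)}\le1+cK^{\vartheta/3}\|U\|_{L^s(\mu)}\le cK^{\vartheta/3}\big(1+\|v\|_{L^s(\mu)}\big).
\]
Multiply by $e^{-\|h\|^2/4}\le1$ and use \eqref{eq:low}.
\end{proof}

\begin{proof} \emph{(Proposition~\ref{prop:moment}, case {\rm(G)}.)}
Assume the event in Lemma~\ref{lem:cover}, which does not involve $u$. The integral in \eqref{eq:moment} equals $\int\|u\|^pw^{p/2-1}\rho\,dx$. Outside $\Omega$, use $w\le2$, the Cauchy--Schwarz inequality, and \eqref{eq:gauss}:
\[
\int_{\R^m\setminus\Omega}\|u\|^pw^{p/2-1}\rho\,dx
\le2^{p/2}K^p\Big(\int e^{2pa\|x\|_*}\rho\,dx\Big)^{1/2}K^{-p}\le c .
\]

Now fix $i$ with $\|h_i\|\le t$, and write $x\in\Omega_i$ as $h_i+z$. Then $z\in B_r$. Because $h_i$ minimizes the norm over the convex set $\Omega_i$, we also have $h_i^Tz\ge0$. Together with $q(x)\ge\rho(z)/(2P)$, this gives
\[
\rho(x)\le e^{-\|h_i\|^2/2}\rho(z),\qquad w(x)\le2P\,e^{-\|h_i\|^2/2}.
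\]
With $v(z)=u(h_i+z)$, it follows that
\[
\int_{\Omega_i}\|u\|^pw^{p/2-1}\rho\,dx\le(2P)^{p/2-1}\Big(e^{-\|h_i\|^2/4}\,\|v\|_{L^p(\mu)}\Big)^p .
\]
Apply Lemma~\ref{lem:cell} and sum over at most $P$ indices. The left side of \eqref{eq:moment} is at most $c\sqrt P\,K^{2\vartheta/3}(1+\|u\|_2)$, and $\sqrt P\le cK^{\vartheta/3}$ by \eqref{eq:sizes}.
\end{proof}

\section{Examples}
\label{sec:examples}

We examine three families of models. The first determines the factor $\kappa^{o(1)}$, the second shows why Gaussian inputs need a different sampling density, and the third is the PDE that motivates the assumptions.

\subsection{Models with algebraically decaying inputs}
Consider case (U) with $F=\ell^1$ and $\phi_j=j^{-\alpha}e_j$, where $\alpha>1$. Then $\|h\|_*=\sum_jj^{-\alpha}|h_j|$. The class $\sA(L)$ for this sequence contains the class for every other sequence with $\|\phi_j\|_F\le j^{-\alpha}$. Define
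\begin{equation}
\Gamma=\exp\Big(\frac{\log\kappa}{(\alpha-1)\log\log\kappa}\Big).
\end{equation}
It grows more slowly than every power of $\kappa$ and faster than every power of $\log\kappa$.

\begin{theorem}
\label{thm:sharp}
Fix $\alpha>1$ and $\omega,\eps,\delta\in(0,1)$, and sample from the uniform density. The following hold for all $\kappa\ge\kappa_0(\alpha,\omega,\eps,\delta)$.
\begin{enumerate}
\item[(a)] Let $m$ be arbitrary, $\nabla f\in\sA(L)$, and $\tau=L^2/\kappa$. If $N\ge\Gamma^{1+\omega}D(\tau)$, then the lower inequality in \eqref{eq:loewner} holds with probability at least $1-\delta$. If in addition $D(\tau)\le\log\kappa$, then both inequalities hold with that probability.
\item[(b)] There is a polynomial $f$ of $m\le\log\kappa-1$ inputs with $\nabla f\in\sA(1)$, $\lambda_1\ge1/4$, and $\lambda_2=1/\kappa$, such that for each $N\le\Gamma^{1-\omega}$ we have $\hl_2\le\eps\lambda_2$ with probability at least $1-\delta$.
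\end{enumerate}
\end{theorem}

The model in (b) has $D(\tau)\le m+1\le\log\kappa=\Gamma^{o(1)}$, so the two parts match. In particular, no sample size that is polynomial in $k$, $m$, and $\log\kappa$ works for the whole class. The next theorem shows that choosing the samples adaptively does not change this conclusion when the gradients have errors of the size allowed by Lemma~\ref{lem:approx}.

\begin{theorem}
\label{thm:adaptive}
Fix $\alpha>1$ and $\eps\in(0,1)$, and let $\kappa$ be sufficiently large. Consider a randomized algorithm whose only access to $f$ is through $N$ adaptively chosen evaluations of a map $g$ with $\|g-\nabla f\|\le\eps\kappa^{-1/2}$ on $[-1,1]^m$. Suppose that it distinguishes $\lambda_2=0$ from $\lambda_2\ge1/\kappa$ with probability at least $2/3$ for all $m\le\log\kappa$, all $f$ with $\nabla f\in\sA(1)$, and all such $g$. Then $N\ge\Gamma^{1/15}$.
\end{theorem}

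Both lower bounds use a linear function with a small perturbation,
\begin{equation}
\label{eq:template}
f(x)=\tfrac12x_m+b\,Q(x_1,\dots,x_{m-1}).
\end{equation}
Here $\lambda_1\ge1/4$. Whenever $\|\nabla f\|\le1$, ordinary Monte Carlo satisfies
\begin{equation}
\label{eq:lambda2}
\lambda_2\ge\frac{b^2}{4}\Var(\partial_1Q),\qquad
\hl_2\le\frac{b^2}{N}\sum_{i=1}^N\|\nabla Q(x^{(i)})\|^2 ,
\end{equation}
where $\partial_j=\partial/\partial x_j$. For the first inequality, the submatrix of $C$ on coordinates $1$ and $m$ has determinant $b^2\Var(\partial_1Q)/4$ and trace at most one, and we apply interlacing. For the second, restrict $\hC$ to the orthogonal complement of $e_m$.

\begin{lemma}
\label{lem:template}
Fix an integer $A\ge1$ and $\nu\in(0,1)$. Let $d=\lfloor\frac12(1-\nu)\log\Gamma\rfloor$, $J=Ad$, and $m=J+1$. Suppose that $Q$ is multilinear, has degree at most $d$, and has coefficients in $[-1,1]$. For all sufficiently large $\kappa$, the function \eqref{eq:template} satisfies $\nabla f\in\sA(1)$ whenever $b^2\le\kappa^{-1+\nu/2}$.
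\end{lemma}

\begin{proof}
Let $z=x+\zeta h$, where $x\in\sX$, $\|h\|_*=1$, and $\zeta$ is complex with $|\zeta|\le1$. Then $\sum_{j\le J}|z_j|\le M:=(\chi_0+1)J^\alpha$. The absolute values of the multilinear monomials of degree $n$ sum to at most $M^n/n!$. Since $M\ge d$,
\[
\|\nabla Q(z)\|\le J\sum_{n\le d}\frac{M^n}{n!}\le J\Big(\frac{eM}{d}\Big)^d=\exp\big((\alpha-1)\,d\log d+O(d)\big).
\]
For large $\kappa$ we have $\log d\le\log\log\kappa$ and $d=o(\log\kappa)$, so the right side is at most $\kappa^{(1-\nu)/2+o(1)}$. Hence $\|\nabla f(z)\|\le1$. Cauchy's estimates in $\zeta$ give \eqref{eq:analytic}.
\end{proof}

\begin{proof} \emph{(Theorem~\ref{thm:sharp}.)}
All limits are taken as $\kappa\to\infty$ and are uniform in $m$ and $f$.

For (a), apply Lemma~\ref{lem:cube} with $M=\sqrt\kappa$ and
\[
p=2+\frac\omega2,\quad J=\Big\lceil\frac{\log\kappa}{(\log\log\kappa)^3}\Big\rceil,\quad r=\frac{2J^{1-\alpha}}{\alpha-1},\quad d=\Big\lfloor\frac{\log\kappa}{2\log(1/r)}\Big\rfloor .
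\]
These are admissible because $\chi_J\le J^{1-\alpha}/(\alpha-1)$. We have $\log(1/r)=(\alpha-1+o(1))\log\log\kappa$. Therefore $d=(1/2+o(1))\log\Gamma$ and $P=\Gamma^{o(1)}$. Since $p-1\le e^{p-2}$, every $v\in\sA(\sqrt\kappa)$ satisfies
\[
\|v\|_p^2\le\Gamma^{(p-2)/2+o(1)}\,(1+\|v\|_2^2).
\]
Let $y$ be as in \eqref{eq:y}, and take $R=\Gamma^{1+\omega/2}D$. Markov's inequality gives $\PP\{\|y\|^2>R\}\le\Gamma^{-1-\omega/2}$. By H\"older's inequality,
\begin{equation}
\label{eq:heavy}
\E\big[\|v\|^2\one\{\|y\|^2>R\}\big]\le\|v\|_p^2\;\Gamma^{-(1+\omega/2)(p-2)/p}\le\Gamma^{-c}\,(1+\|v\|_2^2),
\end{equation}
where $c>0$ because $p<2+\omega$. Applying \eqref{eq:heavy} to $v=e^Ty$ for unit vectors $e$ shows that $\|\E Z\|\le2\Gamma^{-c}\le\eps/2$. Since $D\le1+\kappa$, we have $\log(16D/\delta)=\Gamma^{o(1)}$. Lemma~\ref{lem:trunc} thus gives $\|\hat Y-\E Y\|\le\eps/2$ with probability at least $1-\delta/2$. On this event $\hat S\succeq\hat Y\succeq S-\eps I$, which is the lower inequality.

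If $D\le\log\kappa$, then \eqref{eq:heavy} with $v=y$ gives $\E\tr\hat Z\le\Gamma^{-c}D\to0$. Hence $\|\hat Z\|\le\eps/2$ with probability at least $1-\delta/2$, and the upper inequality follows.

For (b), let $\nu=\omega/8$, and take $d$, $J=Ad$, and $m$ as in Lemma~\ref{lem:template}. Set $s^2=3(1-\nu)/A$ and
\[
H(x)=\prod_{j\le J}(1+sx_j),\qquad V=\E H^2=(1+s^2/3)^J .
\]
Under the probability density $\tilde\rho=H^2\rho/V$, the variable $\log(H^2/V)$ is a sum of $J$ independent bounded terms. Each has mean
\[
\frac12\int_{-1}^1\psi\log\psi\,dx=\frac23s^2+O(s^3),\qquad\text{where }\psi(x)=\frac{(1+sx)^2}{1+s^2/3}.
\]
Fix $A$ so large that $s\le1/2$ and the mean of the sum is at least $2(1-2\nu)d$. Let $\mathcal{G}=\{\log(H^2/V)>2(1-3\nu)d\}$. Markov's inequality under $\rho$ and Hoeffding's inequality under $\tilde\rho$ give
\begin{equation}
\label{eq:rare}
\rho(\mathcal{G})\le e^{-2(1-3\nu)d},\qquad \E[H^2\one_{\mathcal{G}^c}]\le Ve^{-cd}.
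\end{equation}
Thus nearly all of $\E H^2$ comes from a rare set.

Let $Q$ be the sum of the terms of $H$ of degree at most $d$. Multilinear monomials are orthogonal under $\rho$. The fraction of $V$ carried by degree $n$ is the probability that a binomial variable with parameters $J$ and $s^2/(3+s^2)$ equals $n$. This variable has mean at most $(1-\nu)d$. By Hoeffding's inequality, the degrees $n\ge d$ carry a fraction at most $e^{-cd}$. Each $\partial_j(H-Q)$ is $s$ times a sum of distinct terms of $H$ of those degrees, so
\[
\E\big(\partial_j(H-Q)\big)^2\le Ve^{-cd}.
\]
Also $|\partial_jH|=sH/(1+sx_j)\le H$. With \eqref{eq:rare}, this gives
\begin{equation}
\label{eq:offG}
\E\big[\|\nabla Q\|^2\one_{\mathcal{G}^c}\big]\le4JVe^{-cd}.
\end{equation}
On the other hand, orthogonality and $V\to\infty$ imply that for large $\kappa$,
\[
\Var(\partial_1Q)=\frac{s^2V}{1+s^2/3}-\E\big(\partial_1(H-Q)\big)^2-s^2\ge\frac{s^2V}2 .
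\]
By Lemma~\ref{lem:template} and \eqref{eq:lambda2}, we have $\nabla f\in\sA(1)$ and $\lambda_2\ge b^2s^2V/8$ for all $b^2\le\kappa^{-1+\nu/2}$. As $b^2$ increases from zero to this limit, $\lambda_2$ varies continuously from zero to a value above $1/\kappa$. Choose $b$ so that $\lambda_2=1/\kappa$.

If $N\le\Gamma^{1-\omega}$, then \eqref{eq:rare} gives $N\rho(\mathcal{G})\le e^2\,\Gamma^{4\nu-\omega}\to0$. So with probability tending to one, no sample lies in $\mathcal{G}$. By \eqref{eq:lambda2}, \eqref{eq:offG}, and Markov's inequality, the probability that no sample lies in $\mathcal{G}$ and $\hl_2>\eps\lambda_2$ is at most $32Je^{-cd}/(\eps s^2)\to0$. Finally, $m=Ad+1=o(\log\kappa)$.
\end{proof}

\begin{proof} \emph{(Theorem~\ref{thm:adaptive}.)}
Use Lemma~\ref{lem:template} with $A=1$ and $\nu=0.02$, so that $d=\lfloor0.49\log\Gamma\rfloor$. For signs $\xi\in\{-1,1\}^d$, let $f_\xi$ be the function \eqref{eq:template} with
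\[
Q_\xi(x)=\prod_{j\le d}(1+\xi_jx_j),\qquad b^2=\frac8\kappa\Big(\frac34\Big)^d .
\]
For large $\kappa$, $\Var(\partial_1Q_\xi)=(4/3)^{d-1}-1\ge(4/3)^d/2$. Hence $\nabla f_\xi\in\sA(1)$ and $\lambda_2\ge1/\kappa$. The function $f_0=x_m/2$ has $\lambda_2=0$. Let $g_\xi$ equal $\nabla f_0$ wherever $b\|\nabla Q_\xi\|\le\eps\kappa^{-1/2}$, and let it equal $\nabla f_\xi$ elsewhere. This is an admissible approximation of $\nabla f_\xi$.

Draw $\xi$ uniformly. At a fixed $x$ in the cube, the factors $1+\xi_jx_j$ are independent and nonnegative with mean one. Therefore $\E\|\nabla Q_\xi(x)\|\le d$, and
\[
\PP\{g_\xi(x)\ne\nabla f_0\}\le\sqrt8\,d\,(3/4)^{d/2}/\eps .
\]
Fix the algorithm's random seed and run it on $\nabla f_0$. The run on $g_\xi$ is identical unless $g_\xi\ne\nabla f_0$ at one of these $N$ points. Averaged over the seed and $\xi$, the two outputs must differ with probability at least $1/3$. Thus $N\ge\eps(4/3)^{d/2}/(3\sqrt8\,d)$. Since $0.245\log(4/3)>1/15$, the claim follows for large $\kappa$.
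\end{proof}

\subsection{A model with two Gaussian inputs}
In case (G), Theorem~\ref{thm:main} is false with $q=\rho$. For ordinary Monte Carlo, analyticity does not improve the exponent of $\kappa$ at all.

\begin{proposition}
\label{prop:gaussfail}
Consider case {\rm(G)} with $m=2$, $a=0$, and $\|h\|_*=|h_1|+|h_2|$. There are functions $f_t$ with $\nabla f_t\in\sA(1)$ and $\kappa:=1/\lambda_2\to\infty$ as $t\to\infty$ with the following property. For each $\omega\in(0,1)$, ordinary Monte Carlo with $N\le\kappa^{1-\omega}$ gives $\hl_2\le\lambda_2^2$ with probability tending to one.
\end{proposition}

\begin{proof}
Use \eqref{eq:template} with $b=1/2$ and $Q'(x_1)=\psi(x_1):=\exp(-\cosh(x_1-t))$. The function $\psi$ is bounded by one on the strip $|\operatorname{Im}z|\le1$, so $\nabla f_t\in\sA(1)$. We have $\psi\ge e^{-2}$ on $[t,t+1]$, and $\psi\le e^{-t^3/2}$ for $x_1\le t-3\log t$. Both $[t,t+1]$ and $(t-3\log t,\infty)$ have Gaussian probability $e^{-t^2/2+o(t^2)}$. Hence $\E\psi$, $\E\psi^2$, and $\Var\psi$ are all of this form. Since $\Var(\psi)/16\le\lambda_2\le\E\psi^2/4$, we get $\kappa=e^{t^2/2+o(t^2)}$. With probability tending to one, every sample has $x_1\le t-3\log t$. Then \eqref{eq:lambda2} gives $\hl_2\le e^{-t^3}\le\lambda_2^2$.
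\end{proof}

\subsection{A parameterized PDE model}
\label{sec:pde}
Consider the equation
\[
-\nabla\cdot\big(e^{\psi}\,\nabla v\big)=1,\qquad \psi=\sum_{j\le m}x_j\psi_j,\quad\psi_j\in L^\infty,
\]
on a bounded Lipschitz domain. Impose homogeneous Dirichlet conditions on a part of the boundary of positive measure and homogeneous Neumann conditions on the rest. Let $f(x)$ be a bounded linear functional on $H^1$ applied to $v$. Set $F=L^\infty$ and $\phi_j=2\psi_j$.

If $\psi$ is perturbed by a complex function of modulus at most one, then the real part of the coefficient is at least $e^{-\|\psi\|_\infty-1}\cos1$. By the Lax--Milgram lemma, the functional is holomorphic in the perturbation and bounded by $Me^{\|\psi\|_\infty}$, where $M$ depends only on the domain, the boundary conditions, and the functional. Apply Cauchy's estimates to $(\zeta,\zeta')\mapsto f(x+\zeta h+\zeta'h')$ on the set where $|\zeta|\,\|h\|_*\le1$ and $|\zeta'|\,\|h'\|_*\le1$. This gives
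\[
|\partial_h^\ell\partial_{h'}f(x)|\le Me^{\|x\|_*/2}\,\ell!\,\|h\|_*^\ell\,\|h'\|_* .
\]
Now maximize over Euclidean unit vectors $h'$. In case (G), we obtain $\nabla f\in\sA(Mc_*)$ with $a=1/2$. In case (U), we obtain $\nabla f\in\sA(M\chi_0e^{\chi_0/2})$. The same constants apply to every conforming Galerkin discretization.

Condition (G) holds for the Karhunen--Lo\`eve expansion of any Gaussian field with continuous sample paths on the closed domain, because that expansion converges uniformly with probability one~\cite[Theorem 3.1.2]{AT}. This includes the rough field with exponential covariance used in~\cite{CG}. For that model, Theorem~\ref{thm:main} and its corollaries hold with the density \eqref{eq:q}. The constants depend on the correlation length, but not on the mesh or on the number of terms in the expansion.

\section{Summary and conclusions}

We have studied how many gradient samples give relative accuracy in the first $k$ eigenvalues when the gradient depends analytically on a convergent random field. The answer is at most the effective dimension times $\kappa^{o(1)}$, uniformly in the number of inputs. Ordinary Monte Carlo attains this for uniform inputs. A model-independent Gaussian mixture attains it for Gaussian inputs, where ordinary Monte Carlo can fail. For uniform inputs with algebraic decay, we found the exact exponent in the oversampling factor that prevents underestimation, and we showed that a factor of the same form limits every method based on inexact gradients.

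These results give a precise status to the rule of thumb in~\cite{CG}. When the eigenvalues are comparable to $j^{-b}$ with $b>1$, its linear dependence on $k$ is correct up to a factor $k^{o(1)}$, although no logarithmic correction is valid for all analytic models. The upper bounds never use the fact that the sampled vector is a gradient, so they also apply to the proper orthogonal decomposition of solution snapshots in $\sA(L)$.

Our bounds describe growth rates. Their constants involve covering numbers or small ball probabilities of the field and can be very large, so they do not prescribe a sample size for a particular computation. In addition, the model in Proposition~\ref{prop:gaussfail} does not come from a PDE. We do not know whether the lognormal model of Section~\ref{sec:pde} has further structure that makes ordinary Monte Carlo as efficient as the mixture.

\end{document}
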